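# False Discovery Rate of Sliced Independence Screening in Exponential Dimension: A Sharp Threshold when the Inactive Vector Is Independent of the Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIT-BY procedure of Deng and Zhang ranks $p$ covariates by a sliced independence statistic, computed from $H$ slices of $c$ observations, and applies the Benjamini–Yekutieli rule to normal $p$-values. Its false discovery rate (FDR) was known to be asymptotically controlled when $p\log p/s=o(H^{1/3})$, where $s$ is the number of active covariates. We assume, as that result implicitly does, that each inactive covariate is independent of the response, and show that $\log p=o(H^{1/3})$ suffices for every $s$.

When the whole vector of inactive covariates is independent of the response, we find the exact limit of the procedure. Suppose that the null skewness $\kappa_c$ of a slice is positive, and put $\ell_n=\{H(\log H)^2/(2\kappa_c^2)\}^{1/3}$. If $\log p\le(1-\epsilon)\ell_n$, the FDR tends to zero, whatever the dependence among the covariates. If $\log p\ge(1+\epsilon)\ell_n$, it tends to one for mutually independent inactive covariates, provided that $\log s=o(\log p)$ and $\log\log p=o(H^{1/4})$. The proof rests on a dimension-free maximal inequality that holds beyond the range of normal tail approximation. When the slicing bias is negligible and $\log p=o(H)$, we also prove sure screening for signals exceeding a constant multiple of $\{\log p/(nc)\}^{1/2}$, where $n=Hc$.

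**KEY WORDS:** False discovery rate, Maximal inequality, Phase transition, Sliced estimates, Sure screening.

## 1. Introduction

Sure independence screening (Fan and Lv, 2008) reduces an ultrahigh-dimensional regression by scoring each covariate marginally and then cutting the ranked list. A good cut keeps every active covariate and controls the false discovery rate (FDR, Benjamini and Hochberg, 1995). Such cuts have been built from knockoffs (Liu et al., 2022), from sample splitting (Guo et al., 2023), and from permutation-calibrated scores under a weak dependence condition (Cheng, Li and Ke, 2026).

Deng and Zhang (2022) proposed a particularly simple rule, the SIT-BY procedure. It scores the covariates with the sliced independence test of Zhang, Chen and Zhu (2022), converts the scores to normal $p$-values, and applies the step-up rule of Benjamini and Yekutieli (2001). Their main result, Theorem 2, gives sure screening for signals of order $n^{-\gamma}$ with $\gamma<1/2$. It gives asymptotic FDR control when
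$$p\log p/s=o(H^{1/3}).\tag{1.1}$$
Since $H\le n$, this requires more than a fraction $n^{-1/3}$ of all covariates to be active. It therefore leaves out the very sparse problems for which screening is designed. We know of no later improvement of (1.1).

We strengthen that theorem without changing the procedure.

1. If each inactive covariate is independent of the response, (1.1) can be replaced by $\log p=o(H^{1/3})$. Nothing is assumed about the active covariates.
2. If the vector of inactive covariates is independent of the response and the slice skewness is positive, the worst-case FDR in sparse problems jumps from zero to one at $\log p\sim\ell_n$. This is our main result. The failure statement assumes $\log\log p=o(H^{1/4})$.
3. If the slicing bias is negligible and $\log p=o(H)$, sure screening holds for signals exceeding a constant multiple of $\{\log p/(nc)\}^{1/2}$. Such signals can be much weaker than $n^{-1/2}$.

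The closest earlier work is Liu and Shao (2014), which follows Fan, Hall and Yao (2007). For independent $t$-statistics with normal calibration, they showed that skewness breaks the Benjamini–Hochberg procedure when $\log p$ reaches the order $n^{1/3}$. They extended the positive part to weak dependence. The idea of locating such a breakdown through Cramér's expansion comes from these papers, and our first result combines it with the argument of Benjamini and Yekutieli.

The second result needs more. Near $\ell_n$ the normal $p$-values are too small by a diverging factor, so the Benjamini–Yekutieli bound is useless. We must show that dependence costs only a constant, which leaves the whole harmonic correction available to absorb the skewness. For this we prove an inequality in the spirit of Simes (1986) for sliced statistics. We pass from it to the FDR by the linking argument of Su (2018). Recent studies of the Benjamini–Hochberg procedure under correlation (Dobriban, 2026; Lei, 2026; Shang and Guo, 2026) concern exactly Gaussian statistics and do not cover this regime.

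Section 2 describes the statistic and states two results on its null distribution. Section 3 gives the main theorem, and Section 4 discusses what remains open. All proofs are in the Supplement.

## 2. The Sliced Independence Screening Statistic

### 2.1. A general framework

We observe $n$ independent copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$. The indices are divided into an active set $\mathcal A$ and an inactive set $\mathcal I$. We write $s=\max(|\mathcal A|,1)$ and $n=Hc$, with $c\ge2$.

All limits are taken as $H\to\infty$ and $p\to\infty$. The law of $Y$ is fixed. The joint law of $(\mathbf x,Y)$ and the slice size $c$ may change with $n$.

### 2.2. Sliced independence test

Let $\mathbf T=(T_1,\dots,T_n)$ be a sample from a fixed law $\mu$, independent of the data. The common choice $T_i=Y_i$ is treated in Theorem 1. Put $\mathbf Y=(Y_1,\dots,Y_n)$, $\bar F(t)=\mathrm{pr}(Y\ge t)$ and $\bar F_k(t\mid x)=\mathrm{pr}(Y\ge t\mid X_k=x)$. Define
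$$K(y,y')=\int\{1(y\ge t)-\bar F(t)\}\{1(y'\ge t)-\bar F(t)\}\,d\mu(t),$$
$$\theta_1=EK(Y_1,Y_2)^2,\qquad \theta_2=EK(Y_1,Y_1),$$
$$\theta_3=EK(Y_1,Y_2)^3,\qquad\theta_4=E\{K(Y_1,Y_2)K(Y_2,Y_3)K(Y_3,Y_1)\}.$$
We assume $\theta_2>0$. As $K$ is positive semidefinite, this gives $\theta_1,\theta_4>0$ and $\theta_3\ge0$. The signal of $X_k$ is the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021),
$$\omega_k=\theta_2^{-1}\int\mathrm{var}\{\bar F_k(t\mid X_k)\}\,d\mu(t).$$

Sort the observations by $X_k$, breaking ties at random and independently for each $k$. Cutting the sorted list into $H$ slices of size $c$ gives a partition $\pi_k$ of $\{1,\dots,n\}$. Write $i\sim_kj$ if $i\ne j$ lie in the same slice. Sums over $i\sim_kj$ run over ordered pairs. With $r_i=\#\{l:T_l\le Y_i\}$, the sliced estimate and its standardized form are
$$\widehat\omega_k=1-\frac{\{n(c-1)\}^{-1}\sum_{i\sim_kj}|r_i-r_j|}{\{n(n-1)\}^{-1}\sum_{i\ne j}|r_i-r_j|},\qquad Z_k=\frac{\{n(c-1)\}^{1/2}\,\widehat\omega_k}{\sigma},\tag{2.1}$$
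where $\sigma^2=2\theta_1/\theta_2^2$. We set $\widehat\omega_k=0$ if the denominator vanishes. This is a rearrangement of the estimate used by Deng and Zhang (2022).

The null skewness of one slice, and the resulting tail exponent, are
$$\kappa_c=\frac{4\theta_3+8(c-2)\theta_4}{(2\theta_1)^{3/2}\{c(c-1)\}^{1/2}},\qquad\Delta(t)=\frac{\kappa_ct^3}{6H^{1/2}}.$$
We assume throughout that $c\ge3$ or $\theta_3>0$. Then $\kappa_c$ lies between two positive constants.

If $Y$ is continuous with law $\mu$, then $(\theta_1,\theta_2,\theta_3,\theta_4)=(1/90,\,1/6,\,1/1890,\,1/945)$. In that case every $c\ge2$ is allowed, and
$$\sigma^2=\frac45,\qquad\kappa_c=\frac{2\sqrt5\,(4c-7)}{7\{c(c-1)\}^{1/2}}.$$

Let $\bar\Phi=1-\Phi$ be the standard normal tail. From now on, $C$ denotes constants that depend only on $\mu$ and the law of $Y$.

**Proposition 1.** *If $X_k$ is independent of $Y$ and $2\le t=o(H^{1/4})$, then*
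$$\mathrm{pr}(Z_k\ge t\mid\mathbf Y,\mathbf T)=\{1+o_p(1)\}\,\bar\Phi(t)\,e^{\Delta(t)}.$$

**Proposition 2.** *Let $3\le\bar t=o(H^{1/4})$. There are events $\mathcal E_n$ with $\mathrm{pr}(\mathcal E_n)\to1$ such that the following holds for all large $n$. For every nonempty $\mathcal G\subseteq\{1,\dots,p\}$ with $\mathbf x_{\mathcal G}$ independent of $Y$, and every $\lambda>0$,*
$$\mathrm{pr}\left[\mathcal E_n\cap\left\{\sup_{0\le t\le\bar t}\frac{\#\{k\in\mathcal G:Z_k\ge t\}}{|\mathcal G|\,\bar\Phi(t)}>\lambda\right\}\right]\le\frac{Ce^{\Delta(\bar t)}}{\lambda}.$$

Proposition 2 restricts neither the size of $\mathcal G$ nor the dependence within it. The supremum over all thresholds obeys, up to a constant, the bound that Markov's inequality gives at the single threshold $\bar t$. Proposition 1 shows that the factor $e^{\Delta(\bar t)}$ is needed even when $|\mathcal G|=1$.

## 3. Feature Screening with Data-adaptive Threshold

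### 3.1. SIT-BY procedure

Fix $q\in(0,1)$ and let $S(p)=\sum_{l=1}^p1/l$. On the scale of $Z_k$, the procedure of Deng and Zhang (2022) selects $\widehat{\mathcal A}=\{k:Z_k\ge\hat t\}$, where
$$\hat t=\inf\left\{t>0:\frac{S(p)\,p\,\bar\Phi(t)}{\#\{k:Z_k\ge t\}\vee1}\le q\right\}.$$
Its false discovery proportion is $\mathrm{FDP}=|\widehat{\mathcal A}\cap\mathcal I|/(|\widehat{\mathcal A}|\vee1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$. Define the critical values $t_1>\dots>t_p$ and the index $\Lambda_n$ by
$$\bar\Phi(t_j)=\frac{qj}{pS(p)},\qquad\Lambda_n=\frac{\exp\{\Delta(t_s)\}}{S(p)}.$$
This index compares the error of the normal tail at $t_s$ with the harmonic correction.

### 3.2. Sure screening property and the phase transition of the FDR

Let $\omega_*=\min_{k\in\mathcal A}\omega_k$, and define the slicing bias
$$D_k=\frac1{2n^2(c-1)}\sum_{l=1}^n\sum_{i\sim_kj}\{\bar F_k(T_l\mid X_{ik})-\bar F_k(T_l\mid X_{jk})\}^2.$$
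We use the following conditions.

- **(C1)** Each $X_k$ with $k\in\mathcal I$ is independent of $Y$.
- **(C2)** $\max_{k\in\mathcal A}D_k/\omega_k\to0$ in probability.
- **(C3)** $\log(2s)=o(n\omega_*)$, and for some fixed $\epsilon>0$,
$$\omega_*\ge(1+\epsilon)\,\sigma\,\frac{t_s+(2\log s)^{1/2}}{\{n(c-1)\}^{1/2}}.$$

Condition (C1) is implicit in Deng and Zhang (2022), whose proof applies the null distribution to every inactive covariate. Under (C1), let $J$ be the smallest number of groups $\mathcal G$ into which $\mathcal I$ can be split so that each vector $\mathbf x_{\mathcal G}$ is independent of $Y$. Always $J\le p$. We have $J=1$ if $(\mathbf x,Y)$ has continuous margins and a Gaussian copula. We also have $J=1$ if $\mathbf x_{\mathcal I}$ is independent of $\mathbf x_{\mathcal A}$ and $Y$ depends on $\mathbf x$ only through $\mathbf x_{\mathcal A}$.

The quantity $D_k$ is the term that Deng and Zhang control by total variation conditions. It satisfies $D_k\le\mathcal V_k/(2H)$, where
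$$\mathcal V_k=\sup_t\ \sup_{x_1\le\dots\le x_n}\ \sum_{i<n}\{\bar F_k(t\mid x_{i+1})-\bar F_k(t\mid x_i)\}^2 .$$
So (C2) holds if $\mathcal V_k=o(H\omega_k)$ uniformly over $\mathcal A$.

**Theorem 1.** *Consider the SIT-BY procedure at level $q\in(0,1)$, in the setting of Section 2.*

*(a) Sure screening property. Under (C2) and (C3),*
$$\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})\to1.\tag{3.1}$$

*(b) Asymptotic FDR control. Suppose that (C1) and (3.1) hold and that $\log(p\log p/s)=o(H^{1/3})$. Then $\limsup\mathrm{FDR}\le q$.*

*(c) FDR bound beyond the normal range. Suppose that (C1) and (3.1) hold, that $\log\log p=o(H^{1/4})$, and that $\Lambda_n\le1$. Then*
$$\mathrm{FDR}\le Cq\Lambda_n\log\{eJ/(q\Lambda_n)\}+o(1).$$

*(d) Breakdown. Suppose that $Y$ and the inactive covariates are mutually independent and that $\log\log p=o(H^{1/4})$. If $\Lambda_n\to\infty$, then $\mathrm{FDR}\to1$. If $\liminf\Lambda_n>0$ and (3.1) holds, then $\liminf\mathrm{FDR}>0$.*

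*Parts (b) and (c) hold without (3.1) when $s$ is replaced by $1$. If $\mu$ is the law of $Y$, the theorem also holds for the statistics computed with $T_i=Y_i$, provided that $n^{1/2}\omega_*\to\infty$ is added in (a).*

Part (a) allows signals below $n^{-1/2}$. For example, with bounded $\mathcal V_k$, polynomially growing $p$ and $c\asymp n^{1/4}$, a large multiple of $n^{-5/8}(\log n)^{1/2}$ suffices. Unlike the corresponding result of Deng and Zhang, it gives no rate for the probability in (3.1).

Part (b) replaces the left side of (1.1) by its logarithm. Since (1.1) implies $\log p=o(H^{1/3})$, the version with $s=1$ already contains their FDR statement. That version needs no smoothness or signal condition.

Parts (c) and (d) match when $J=1$. Assume (3.1) and $\log\log p=o(H^{1/4})$. Then the condition
$$\frac{\kappa_ct_s^3}{6H^{1/2}}-\log\log p\to-\infty$$
gives $\mathrm{FDR}\to0$ under any dependence among the covariates. It is also necessary for $\mathrm{FDR}\to0$ when the inactive covariates are mutually independent. Solving for $p$ gives the critical dimension.

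**Corollary 1.** *In the setting of Section 2, suppose that $\mathbf x_{\mathcal I}$ is independent of $Y$. Fix $\epsilon\in(0,1)$ and put*
$$\ell_n=\left\{\frac{H(\log H)^2}{2\kappa_c^2}\right\}^{1/3}.$$

*(i) If $\log p\le(1-\epsilon)\ell_n$, then $\mathrm{FDR}\to0$.*

*(ii) If $\log p\ge(1+\epsilon)\ell_n$, $\log s=o(\log p)$, $\log\log p=o(H^{1/4})$, and the inactive covariates are mutually independent, then $\mathrm{FDR}\to1$.*

Neither statement restricts the signals of the active covariates.

## 4. Concluding Remarks

The SIT-BY procedure is valid for exponentially many covariates, however few are active. When the inactive vector is independent of the response, its limit is set by the skewness of a slice, and independent covariates already attain that limit. Deng and Zhang (2022) attributed the FDR inflation they observed without the factor $S(p)$ to dependence. Theorem 1(d) exhibits a different cause, which eventually defeats $S(p)$ too. The cause lies in the normal calibration: under (C1), exact permutation $p$-values give FDR control for every $p$ by Theorem 1.3 of Benjamini and Yekutieli (2001).

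Some questions remain open. Under (C1) alone, $J$ may be of order $p$, and then we do not settle the range between $H^{1/3}$ and $\ell_n$. These two bounds differ by a factor of order $(\log H)^{2/3}$. We also do not identify the limiting FDR when $\Lambda_n$ converges to a positive constant, and we do not claim that (C3) is optimal.

---

# Supplement

We first reduce $Z_k$ to a sum over slices, as in Zhang, Chen and Zhu (2022). The useful feature of the reduction is that its remainder is the same for all covariates. Lemmas 1–3 are stated in Section D.

Let $v_i\in\mathbb R^n$ have coordinates $n^{-1/2}\{1(Y_i\ge T_l)-\bar F(T_l)\}$, $l\le n$. Given $\mathbf T$, these vectors are i.i.d. and centered, with $\|v_i\|\le1$. Put
$$K_{ij}=\langle v_i,v_j\rangle,\qquad\tau^2=2E(K_{12}^2\mid\mathbf T),\qquad\beta=\frac1{\tau\{n(c-1)\}^{1/2}},\qquad\delta=4\beta(c-1).$$
For a partition $\pi$ into $H$ slices of size $c$, let $U_\pi=\beta\sum_{i\sim_\pi j}K_{ij}$, and write $U_k=U_{\pi_k}$.

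For fixed $\pi$ and given $\mathbf T$, we have $U_\pi=H^{-1/2}\sum_{h=1}^H\xi_h$, where the slice variables $\xi_h$ are i.i.d. with mean zero and variance one. A product of three terms $K_{ij}$ has mean zero unless it is a triple edge or a triangle. Hence $\hat\kappa=E(\xi_1^3\mid\mathbf T)$ is given by the formula for $\kappa_c$, with $\theta_1,\theta_3,\theta_4$ replaced by
$$E(K_{12}^2\mid\mathbf T),\qquad E(K_{12}^3\mid\mathbf T),\qquad E(K_{12}K_{23}K_{31}\mid\mathbf T).$$
These are V-statistics in $\mathbf T$ with bounded kernels, so they are within $O_p(n^{-1/2})$ of $\theta_1,\theta_3,\theta_4$. Therefore the event
$$\mathcal T_n=\{\tau^2\ge\theta_1,\ |\hat\kappa-\kappa_c|\le n^{-1/4}\}$$
has probability tending to one. On it, $\delta\le CH^{-1/2}$.

Let $\bar K$ be the average of $K_{ij}$ over all $i\ne j$, and let $\hat\theta=n^{-1}\sum_i\|v_i\|^2-\bar K$. Since $\|v_i-v_j\|^2=|r_i-r_j|/n$, formula (2.1) becomes
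$$\hat\theta\,\widehat\omega_k=\{n(c-1)\}^{-1}\sum_{i\sim_kj}K_{ij}-\bar K.$$
Here $\bar K=O_p(1/n)$ and $\hat\theta=\theta_2+O_p(n^{-1/2})$. Thus
$$Z_k=A_nU_k+B_n,\qquad A_n=1+O_p(n^{-1/2}),\qquad B_n=O_p(H^{-1/2}),\tag{S.1}$$
where $A_n$ and $B_n$ depend only on $(\mathbf Y,\mathbf T)$.

Put $\eta=H^{-1/4}$, and let $1\le\bar t=o(H^{1/4})$ be given. Let $\mathcal E_n$ be the event that $\mathcal T_n$ holds, $A_n>0$, and $|(t-B_n)/A_n-t|\le\eta$ for all $t\in[0,\bar t]$. Then $\mathrm{pr}(\mathcal E_n)\to1$. On $\mathcal E_n$,
$$1(U_k\ge t+\eta)\le1(Z_k\ge t)\le1(U_k\ge t-\eta)\qquad(k\le p,\ 0\le t\le\bar t).\tag{S.2}$$
By Lemma 1, uniformly on $\mathcal T_n$ and over $0\le t\le\bar t+1$,
$$\mathrm{pr}(U_\pi\ge t\mid\mathbf T)=\{1+o(1)\}\,\bar\Phi(t)e^{\Delta(t)}.\tag{S.3}$$
Because $\eta\bar t\to0$, shifting $t$ by $O(\eta)$ changes the right side by a factor $1+o(1)$. If $X_k$ is independent of $Y$, then $\pi_k$ is uniformly distributed and independent of $(\mathbf Y,\mathbf T)$, so (S.3) applies to $U_k$.

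## A. Proof of Theorem 1 and Corollary 1

Put $\alpha=q/S(p)$, so that $t_p\to\infty$. Let $R(t)=\#\{k:Z_k\ge t\}$, $V(t)=\#\{k\in\mathcal I:Z_k\ge t\}$ and $\hat s=|\widehat{\mathcal A}|\vee1$. Call $t$ *feasible* if $p\bar\Phi(t)\le\alpha\{R(t)\vee1\}$.

Since $R$ is nonincreasing and $\bar\Phi$ is continuous, $\hat t$ is feasible. This gives $t_{\hat s}\le\hat t$, and then $t_{\hat s}$ is feasible too. Hence
$$\hat t=t_{\hat s},\qquad\mathrm{FDP}=\frac{V(t_{\hat s})}{\hat s}=\frac{\alpha V(\hat t)}{p\bar\Phi(\hat t)}.\tag{A.1}$$
In (b) and (c) we use (3.1) only to obtain $\mathrm{pr}(\hat s\ge s)\to1$. This is automatic when $s$ is replaced by $1$.

**Proof of Theorem 1(a).** Let $\nu_k=\{n(c-1)\}^{1/2}\omega_k/\sigma$ and $\nu_*=\min_{k\in\mathcal A}\nu_k$. Fix $k\in\mathcal A$, and put
$$\bar v_i=E(v_i\mid X_{ik},\mathbf T),\qquad\varepsilon_i=v_i-\bar v_i,\qquad m_k=n^{-1}\sum_i\|\bar v_i\|^2.$$
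Then $\|\varepsilon_i\|\le1$, and
$$U_k=\beta n(c-1)(m_k-D_k)+2\beta\sum_{i\sim_kj}\langle\varepsilon_i,\bar v_j\rangle+\beta\sum_{i\sim_kj}\langle\varepsilon_i,\varepsilon_j\rangle.\tag{A.2}$$

*Step 1. The first term.* The variable $m_k$ averages a $[0,1]$-valued function of $(X_{ik},T_l)$ over $i$ and $l$, and has mean $\theta_2\omega_k$. Apply the multiplicative Chernoff bound first to the $T_l$, and then to the $X_{ik}$ given $\mathbf T$. For $0<z<1$, this gives
$$\mathrm{pr}(|m_k-\theta_2\omega_k|>z\theta_2\omega_k)\le4\exp(-z^2n\omega_k/C).$$
By (C2), (C3) and a union bound, $m_k=\{1+o_p(1)\}\theta_2\omega_k$ and the first term of (A.2) is $\{1+o_p(1)\}\nu_k$, uniformly over $\mathcal A$.

*Step 2. The other terms.* Condition on $\mathbf T$, on $\pi_k$ and on the sample of $X_k$, and work on $\mathcal T_n$. The second term of (A.2) is a sum over $i$ of independent centered variables. The sum of their squared bounds is at most $4\beta^2(c-1)^2nm_k\le Ccm_k$.

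Let $\Sigma_i$ be the conditional covariance matrix of $\varepsilon_i$, and let $\Sigma=\mathrm{cov}(v_1\mid\mathbf T)$. The $(l,l')$ entry of $n\Sigma_i$ is
$$\bar F_k(T_l\vee T_{l'}\mid X_{ik})-\bar F_k(T_l\mid X_{ik})\bar F_k(T_{l'}\mid X_{ik}),$$
and $n\Sigma$ has the same form with $\bar F$ in place of $\bar F_k$. Hence $\|\Sigma_i-\Sigma\|_F\le4\|\bar v_i\|$. Since $\tau^2=2\|\Sigma\|_F^2$, the third term has variance
$$2\beta^2\sum_{i\sim_kj}\mathrm{tr}(\Sigma_i\Sigma_j)\le\frac1n\sum_i\frac{\|\Sigma_i\|_F^2}{\|\Sigma\|_F^2}\le(1+Cm_k^{1/2})^2.$$
Apply Hoeffding's inequality to the second term and Lemma 1(i)–(ii) to the third. With conditional probability at least $1-2e^{-u}$, their sum is at least
$$-(2u)^{1/2}-C(ucm_k)^{1/2}-CuH^{-1/2}.\tag{A.3}$$

*Step 3. Conclusion.* Take $u=\log s+u_0$, where $u_0\to\infty$ and $u_0=o\{\min(t_s^2,n\omega_*)\}$. Then (A.3) applies to all $k\in\mathcal A$ at once with probability tending to one. Divided by $\nu_k$, its last two terms have orders $\{u/(n\omega_k)\}^{1/2}$ and $u/(n\omega_k)$, which tend to zero. Thus
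$$U_k\ge\{1-o_p(1)\}\nu_k-(2\log s)^{1/2}$$
uniformly over $\mathcal A$. By (C3) and (S.1), there is $\epsilon'>0$ such that
$$\mathrm{pr}\Big(\min_{k\in\mathcal A}Z_k\ge t_s+\epsilon'\nu_*\Big)\to1.\tag{A.4}$$
On this event $t_s$ is feasible, so $\mathcal A\subseteq\widehat{\mathcal A}$. $\square$

**Proof of Theorem 1(b).** We have $t_s^2\le2\log\{pS(p)/(qs)\}=o(H^{1/3})$, so $\Delta(t_s)\to0$. Take $\bar t=t_s$. On $\mathcal E_n\cap\{\hat s\ge s\}$, (A.1) and (S.2) give
$$\mathrm{FDP}\le\sum_{k\in\mathcal I}\left\{\sum_{j=s}^{p-1}\frac{1(U_k\ge t_j-\eta)}{j(j+1)}+\frac{1(U_k\ge t_p-\eta)}p\right\}.$$
By (S.3), on $\mathcal T_n$ the $j$th indicator has conditional mean $\{1+o(1)\}\alpha j/p$, uniformly in $j$. Therefore $\mathrm{FDR}\le\{1+o(1)\}\alpha S(p)+o(1)=q+o(1)$. $\square$

**Proof of Theorem 1(c).** Since $\Lambda_n\le1$, we have $t_s^3\le CH^{1/2}\log S(p)=o(H^{3/4})$. So we may take $\bar t=t_s$.

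Let $\mathcal G_1,\dots,\mathcal G_J$ be the groups. Put $w_g=|\mathcal G_g|/|\mathcal I|$, and let $\mathcal M_g$ be the supremum in Proposition 2 for $\mathcal G_g$. On $\{\hat s\ge s\}$, (A.1) gives $\mathrm{FDP}\le\sum_g\min(1,\alpha w_g\mathcal M_g)$. Since $\alpha e^{\Delta(t_s)}=q\Lambda_n$, Proposition 2 yields
$$E\{\min(1,\alpha w_g\mathcal M_g);\mathcal E_n\}\le\int_0^1\min\Big(1,\frac{Cq\Lambda_nw_g}z\Big)dz\le Cq\Lambda_nw_g\log\frac e{q\Lambda_nw_g}.$$
Sum over $g$ and use $\sum_gw_g\log(1/w_g)\le\log J$. $\square$

**Proof of Theorem 1(d).** Assume $\liminf\Lambda_n>0$. If $s>p/2$ along a subsequence, then $t_s^2=O(\log\log p)$ there, so $\Delta(t_s)\to0$ and $\Lambda_n\to0$. Hence $|\mathcal I|\ge p/2$ for large $n$.

Let $\Lambda'=\min\{\Lambda_n,S(p)\}$, and define $t\le t_s$ by $e^{\Delta(t)}=S(p)\Lambda'$. Then $t\to\infty$ and $t=o(H^{1/4})$. Put $N=p\bar\Phi(t)/\alpha$, so that $N\ge s$. Given $(\mathbf Y,\mathbf T)$, the count $V(t)$ is binomial. By Proposition 1, its conditional mean is at least $q\Lambda'N/3$ with probability tending to one. Moreover,
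$$\hat t\le t\quad\Longrightarrow\quad\mathrm{FDP}\ge\frac{V(t)}{V(t)+s}.\tag{A.5}$$

If $\Lambda_n\to\infty$, Chebyshev's inequality gives $V(t)/N\to\infty$ in probability. Then $t$ is feasible with probability tending to one, and (A.5) gives $\mathrm{FDR}\to1$.

For the second claim, it remains to consider subsequences along which $\Lambda_n$ is bounded. There $t=t_s$ and $N=s$ for large $n$, and (3.1) gives $\mathrm{pr}(\hat t\le t)\to1$. By the Paley–Zygmund inequality, a binomial variable with mean $m$ is at least $m/2$ with probability at least $m/\{4(m+1)\}$. So $V(t)\ge q\Lambda_ns/6$ with probability bounded away from zero, and (A.5) finishes the proof. $\square$

**The choice $T_i=Y_i$.** Mark the resulting statistics by a tilde. Keep an independent sample $\mathbf T$ from the law of $Y$ for comparison; (C2) refers to this sample. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|\tilde r_i-r_i|/n=O_p(n^{-1/2})$. By (2.1),
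$$\widetilde\omega_k-\widehat\omega_k=\{n(c-1)\}^{-1}\sum_{i\sim_kj}e_{ij}.$$
The array $(e_{ij})$ depends only on $(\mathbf Y,\mathbf T)$, sums to zero over $i\ne j$, and has $e_*=\max|e_{ij}|=O_p(n^{-1/2})$. If $n^{1/2}\omega_*\to\infty$, then $\max_k|\widetilde Z_k-Z_k|=o_p(\nu_*)$, and (A.4) gives (a).

Now let $k\in\mathcal I$ and condition on $(\mathbf Y,\mathbf T)$. Then $\widetilde Z_k-Z_k$ is a centered function of a uniform permutation, and a transposition changes it by at most $Ce_*H^{-1/2}$. Revealing the permutation one entry at a time, Azuma's inequality gives
$$\mathrm{pr}(|\widetilde Z_k-Z_k|>\eta\mid\mathbf Y,\mathbf T)\le2\exp\{-H^{1/2}/(Cne_*^2)\}.$$
This is $o_p\{\bar\Phi(t)\}$ whenever $t=o(H^{1/4})$. By Markov's inequality, the number of inactive $k$ with $|\widetilde Z_k-Z_k|>\eta$ is therefore $o_p(s)$ in (b) and (c), and $o_p(N)$ in (d).

In (b) and (c), the FDP on $\{\hat s\ge s\}$ is thus at most $V(\hat t-\eta)/\hat s+o_p(1)$, where $\hat t$ and $\hat s$ now refer to the tilde statistics. In (d), $\widetilde V(t)\ge V(t+\eta)-o_p(N)$. A shift by $\eta$ changes the tails by a factor $1+o(1)$, so the three proofs apply. $\square$

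**Proof of Corollary 1.** Put $L=\log p$, and use $s=1$ in (i). In both cases $t_s^2\sim2L$, so
$$\frac{\Delta(t_s)}{\log S(p)}\sim\varrho(L),\qquad\text{where }\ \varrho(L)=\frac{\kappa_c(2L)^{3/2}}{6H^{1/2}\log L}.$$
The function $\varrho$ increases for $L\ge2$. Since $\log\ell_n\sim\frac13\log H$, we have $\varrho(z\ell_n)\to z^{3/2}$ for each fixed $z>0$. Hence $\Lambda_n\to0$ in (i) and $\Lambda_n\to\infty$ in (ii). Apply Theorem 1(c) with $J=1$, and Theorem 1(d). $\square$

## B. Proof of Proposition 1

Here and in Section C, $\Psi$ is a fixed smooth nondecreasing function with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$ and $\Psi'\le2$. We condition on $\mathbf T$ and work on $\mathcal T_n$. All bounds are uniform there.

Let $\pi$ be a uniform partition independent of $\mathbf Y$, let $1\le t=o(H^{1/4})$, and put $\Pi=\mathrm{pr}(U_\pi\ge t)$. By (S.2) and (S.3), it suffices to show
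$$E\,\big|\mathrm{pr}(U_\pi\ge t\mid\mathbf Y)-\Pi\big|=o(\Pi).\tag{B.1}$$

**Step 1. Smoothing.** Choose $b$ with $t=o(b)$ and $b=o(H^{1/4})$, and set
$$f(u)=\exp\Big\{-\int_0^{b(t-u)}\Psi(z)\,dz\Big\}.$$
Then $f=1$ on $[t,\infty)$, $f(u)\le e^{1-b(t-u)}$, $|f'|\le bf$ and $|f''|\le3b^2f$. Consequently,
$$E\{f(U_\pi);U_\pi<t\}\le\sum_{j\ge0}e^{1-j}\,\mathrm{pr}\{t-(j+1)/b\le U_\pi<t\}.$$
By (S.3), each probability on the right is $o(\Pi)$ for fixed $j$, and is at most $C\Pi e^{Ct(j+1)/b}$ for all $j$. Dominated convergence shows that the sum is $o(\Pi)$.

Let $\bar f=E_\pi f(U_\pi)$, the average over $\pi$ alone. Then $E\bar f\sim\Pi$, and (B.1) follows once we show $\mathrm{var}(\bar f)=o(E\bar f^2)$.

**Step 2. The influence of one observation.** A superscript $0$ indicates that $v_1$ is replaced by $0$. Let $W^0_{\pi,j}$ be the sum of the vectors in the slice containing $j$, and let $W=\sum_{j\ge2}v_j$.

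Let $\pi^j$ be $\pi$ with the labels $1$ and $j$ exchanged. It is again uniform. With $e_j=2\beta\langle v_1,W^0_{\pi^j,1}\rangle$, we therefore have
$$\bar f-\bar f^0=E_\pi\,\frac1n\sum_{j=1}^n\{f(U^0_{\pi^j}+e_j)-f(U^0_{\pi^j})\}.$$
By Lemma 2(i), both $|e_j|$ and $|U^0_{\pi^j}-U^0_\pi|$ are at most $\delta$. If $U^0_\pi>H^{1/2}$, every summand vanishes. Otherwise, since $b\delta\to0$, the $j$th summand equals
$$f'(U_\pi^0)\,e_j+O\{\delta b^2f(U_\pi^0)|e_j|\}.$$

The vector $W^0_{\pi^j,1}$ equals $W^0_{\pi,j}$ if $j$ lies in the slice of $1$, and equals $W^0_{\pi,j}-v_j$ otherwise. Hence
$$\sum_jW^0_{\pi^j,1}=(c-1)W+W^0_{\pi,1},\qquad\Big|\sum_je_j\Big|\le\delta(\|W\|+1).$$
Lemma 2(ii) gives $\sum_je_j^2\le C$, so $\sum_j|e_j|\le Cn^{1/2}$. Using also $\bar f^0\le C\bar f$, we obtain
$$n(\bar f-\bar f^0)^2\le CH^{-1}\bar f^2\,(b^4+b^2\|W\|^2/n).$$

**Step 3. The variance.** The function $\bar f$ is symmetric in $v_1,\dots,v_n$. The Efron–Stein inequality thus gives $\mathrm{var}(\bar f)\le nE(\bar f-\bar f^0)^2$. Split this expectation according to whether $\|W\|^2\le nb^2$. On the complementary event, use $\bar f\le1$ and Lemma 1(i). The result is
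$$\mathrm{var}(\bar f)\le Cb^4H^{-1}E\bar f^2+Ce^{-b^2/4}.$$
This is $o(E\bar f^2)$, because $E\bar f^2\ge\Pi^2\ge e^{-Ct^2}$ and $t=o(b)$. $\square$

## C. Proof of Proposition 2

The summation by parts below imitates the proof of FDR control under positive dependence in Benjamini and Yekutieli (2001). Lemma 3 takes the place of positive dependence. Smooth maxima with locally uniform derivative bounds are familiar from Chernozhukov, Chetverikov and Kato (2013).

The partitions $\pi_k$, $k\in\mathcal G$, are jointly independent of $(\mathbf Y,\mathbf T)$. We condition on them and on $\mathbf T$, and work on $\mathcal T_n$. Label them $1,\dots,m$, and let $U=(U_1,\dots,U_m)$.

Put $j^*=\lfloor\bar t^2/2\rfloor$. For $1\le r\le j^*$, let $f_r(x)=\Psi(x_+^2/2-r)$. For $u\in\mathbb R^m$, define
$$M_r(u)=\frac{r^{1/2}e^r}m\sum_lf_r(u_l),\qquad N_r(u)=\frac{e^r}m\sum_lu_lf_r(u_l).$$
Then $N_r\ge M_r\ge0$, and
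$$\partial_rN_r(u)=\frac{e^r}m\sum_l\{u_lf_r(u_l)-f_r'(u_l)\}.\tag{C.1}$$

Fix $\lambda\ge1$, and let $z_i=M_i/\lambda$ for integers $1\le i\le j^*$. Let $a$ be the smallest even integer with $a\ge4$ and $2^a\ge j^*$, so that $a=O(\log H)$. Set
$$G_j=\Big(\sum_{i\le j}z_i^a\Big)^{1/a},\qquad g_j=1-\Psi(G_j-1),\qquad g_0=1.$$
Each $g_j$ is smooth. It is nonincreasing in $j$ and in every coordinate of $u$.

**Step 1.** We check the hypotheses of Lemma 3 for $f=f_r$, $g=g_j$ and $y=(2r)^{1/2}$, where $1\le j\le r\le j^*$. The hypotheses on $f$ are clear.

Let $Q$ be a cube of half-side $\delta$. If $Q$ does not meet $\{1\le G_j\le2\}$, all derivatives of $\Psi$ at $G_j-1$ vanish on $Q$, and there is nothing to bound. Otherwise choose $u^*\in Q$ with $1\le G_j(u^*)\le2$.

Let $3\le i\le j$. A derivative of $f_i$ can be nonzero on the $l$th side of $Q$ only if $u_l^*\ge(2i)^{1/2}-2\delta$. Since $\delta\bar t\to0$, this forces $f_{i-2}(u_l^*)=1$. In the notation of Lemma 3, it follows that
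$$[\nabla^dz_i]_Q\le Cy^dz_{i-2}(u^*)\le Cy^d\qquad(d=1,2,3).\tag{C.2}$$
For $i\le2$, the final bound is immediate from $\lambda\ge1$.

By (C.2), each coordinate of $z=(z_1,\dots,z_j)$ varies over $Q$ by at most $C\delta y$. We have $j^{1/a}\le2$ and $a\delta y\to0$. Hence the numbers $\zeta_i=\sup_Qz_i/\inf_QG_j$ satisfy $\sum_i\zeta_i^a\le2$. Hölder's inequality then gives $\sum_i\zeta_i^{a-d}\le16$ for $d\le3$.

Regarded as a function of $z$, the norm $G=G_j$ has derivatives
$$\partial_iG=(z_i/G)^{a-1},\qquad\partial_{ii'}G=\frac{a-1}G\Big\{1(i=i')(z_i/G)^{a-2}-\partial_iG\,\partial_{i'}G\Big\}.$$
One more differentiation shows that its third derivatives are $O(a^2)$ times sums of products of the powers $(z_i/G)^{a-d}$ with $1\le d\le3$, with one factor for each free index. So the array of its $d$th derivatives, evaluated at $z(u)$, has $[\,\cdot\,]_Q\le Ca^{d-1}$. The chain rule and (C.2) now give
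$$[\nabla^dg_j]_Q\le Ca^{d-1}y^d\qquad(d=1,2,3).$$
These imply the required derivative bounds, because $a^2y=o(H^{1/2})$.

Finally, $\nabla^2g_j=\mathsf B-\mathsf P$, where
$$\mathsf P=\Psi'(G_j-1)\sum_{i,i'}\partial_{ii'}G\;\nabla z_i\nabla z_{i'}^{\mathrm T},$$
$$\mathsf B=-\Psi''(G_j-1)\nabla G_j\nabla G_j^{\mathrm T}-\Psi'(G_j-1)\sum_i\partial_iG\;\nabla^2z_i.$$
The matrix $\mathsf P$ is positive semidefinite because a norm is convex, and $[\mathsf B]_Q\le Cy^2$. The support condition of Lemma 3 holds because $f_i'$ vanishes outside $[0,2y]$ for every $i\le j$.

**Step 2.** Evaluate all functions at $U$, and suppose that $\max_jM_j\ge2\lambda$. Then $g_{j^*}=0$, so the decrements $g_{j-1}-g_j$ sum to one.

The map $w\mapsto\Psi(w^{1/a}-1)$ has Lipschitz constant at most $2/a\le1/2$. Hence the indices with $z_j<1/2$ contribute at most $j^*2^{-a}/2\le1/2$ to that sum. The remaining indices have $N_j\ge\lambda/2$. Summation by parts now gives
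$$\frac\lambda4\,\mathrm{pr}\Big(\max_jM_j\ge2\lambda\Big)\le E\sum_{j=1}^{j^*}N_j(g_{j-1}-g_j)\le EN_1+\sum_{j=1}^{j^*-1}\int_j^{j+1}E(g_j\,\partial_rN_r)\,dr.$$

Here $EN_1\le e$. By (C.1), Lemma 3 and (S.3),
$$E(g_j\,\partial_rN_r)\le Ce^ry^2H^{-1/2}\,\mathrm{pr}(U_1\ge y-\delta)\le CyH^{-1/2}e^{\Delta(y)}.$$
Since $dr=y\,dy$ and $\Delta'(y)=\kappa_cy^2/(2H^{1/2})$, the integrals sum to at most $Ce^{\Delta(\bar t)}$. Thus
$$\mathrm{pr}\Big(\max_jM_j\ge2\lambda\Big)\le Ce^{\Delta(\bar t)}/\lambda\qquad(\lambda\ge1).\tag{C.3}$$

**Step 3.** Let $3\le t\le\bar t$ and $j=\lfloor t^2/2\rfloor-2$. On $\mathcal E_n$, the inequality $Z_l\ge t$ implies $U_l\ge t-\eta$, and hence $f_j(U_l)=1$. Also $1/\bar\Phi(t)\le Cj^{1/2}e^j$. For $t<3$, the ratio in Proposition 2 is at most $1/\bar\Phi(3)$.

On $\mathcal E_n$, the supremum in Proposition 2 is therefore at most $C\max(1,\max_jM_j)$. For $\lambda$ above a constant, the proposition follows from (C.3). For smaller $\lambda$, it is trivial after enlarging $C$. $\square$

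## D. Technical Lemmas

In this section $\mathbf T$ is fixed, $\tau^2\ge\theta_1$, and $H$ is large. The first lemma collects known inequalities.

**Lemma 1.**

*(i) If $w_1,w_2,\dots$ are independent centered vectors of norm at most one, then for $z\ge0$,*
$$\mathrm{pr}\Big\{\Big\|\sum_{i\le m}w_i\Big\|\ge m^{1/2}(1+z)\Big\}\le e^{-z^2/2}.$$
*Consequently, $\xi=\tau^{-1}\{c(c-1)\}^{-1/2}\sum_{i\ne j\le c}\langle w_i,w_j\rangle$ satisfies $Ee^{|\xi|/C}\le2$, uniformly in $c$.*

*Now let $\xi_1,\dots,\xi_H$ be independent and centered with $Ee^{|\xi_h|/C_0}\le2$, and put $\Xi=H^{-1/2}\sum_h\xi_h$. The constants below depend only on $C_0$.*

*(ii) If $\mathrm{var}(\Xi)\le\varsigma^2$ with $\varsigma\ge1$, then for $u>0$,*
$$\mathrm{pr}\{\Xi\le-\varsigma(2u)^{1/2}-C_1uH^{-1/2}\}\le e^{-u}.$$

*(iii) If the $\xi_h$ are i.i.d. with variance one, then for $0\le t\le H^{1/4}$,*
$$\mathrm{pr}(\Xi\ge t)=\bar\Phi(t)\exp\left\{\frac{E\xi_1^3\;t^3}{6H^{1/2}}+O\Big(\frac{t^4}H+\frac{1+t}{H^{1/2}}\Big)\right\}.$$

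Part (i) follows from the bounded differences inequality and the bound $|\sum_{i\ne j}\langle w_i,w_j\rangle|\le\|\sum_iw_i\|^2+c$. Part (ii) is Bernstein's inequality. For these, see Theorems 6.2 and 2.10 of Boucheron, Lugosi and Massart (2013). Part (iii) is the uniform form of Cramér's theorem (Saulis and Statulevičius, 1991, Lemma 2.3).

**Lemma 2.** *Let $v_1,\dots,v_n$ be any vectors of norm at most one.*

*(i) Multiplying two of them by numbers in $[0,1]$ changes $U_\pi$ by at most $\delta$. So does exchanging the positions of one vector and a zero vector.*

*(ii) Let $W_{\pi,i}$ be the sum of the vectors in the slice containing $i$, and put $b_{\pi,i}=2\beta(\|W_{\pi,i}\|+2)$. If $U_\pi\le H^{1/2}$, then $\sum_ib_{\pi,i}^2\le C$.*

**Proof of Lemma 2.** In (i), at most $4(c-1)$ terms $K_{ij}$ are shrunk, removed or added, and each has modulus at most one. For (ii),
$$\sum_i\|W_{\pi,i}\|^2=c\Big(\sum_i\|v_i\|^2+U_\pi/\beta\Big)\le3nc,$$
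while $\beta^2nc\le2/\tau^2$. $\square$

The last lemma is a one-sided form of the integration by parts identity of Stein (1972). For an array-valued function $\mathsf A$ and a set $Q$, let $[\mathsf A]_Q$ be the sum, over all entries, of the supremum over $Q$ of the modulus of that entry.

**Lemma 3.** *Let $\pi_1,\dots,\pi_m$ be fixed partitions, $U=(U_1,\dots,U_m)$, and $1\le y\le H^{1/4}$. Let $f:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,y]$ and constant on $[2y,\infty)$, with $|f^{(d)}|\le Cy^d$ for $d\le3$.*

*Let $g:\mathbb R^m\to[0,1]$ be smooth and nonincreasing in each coordinate. Suppose that $\nabla^2g=\mathsf B-\mathsf P$, where $\mathsf B$ and $\mathsf P$ are continuous and symmetric and $\mathsf P$ is positive semidefinite. Suppose also that:*

- *every entry of $\nabla g$, $\nabla^2g$, $\nabla^3g$ and $\mathsf B$ that carries the index $l$ vanishes when $u_l\notin[0,2y]$;*
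- *on every cube $Q$ of half-side $\delta$,*
$$[\nabla g]_Q\le Cy,\qquad[\mathsf B]_Q\le Cy^2,\qquad[\nabla^2g]_Q\le CyH^{1/2},\qquad[\nabla^3g]_Q\le Cy^2H^{1/2}.$$

*Then, for every $k\le m$,*
$$E\big[\{U_kf(U_k)-f'(U_k)\}\,g(U)\big]\le Cy^2H^{-1/2}\,\mathrm{pr}(U_k\ge y-\delta).$$

**Proof of Lemma 3.** Let $Q$ be the cube of half-side $\delta$ centered at $U$. Put $\chi=1(U_k\ge y-\delta)$ and $F(u)=f(u_k)g(u)$. Write $\nabla^2F=\mathsf B_F-\mathsf P_F$, with $\mathsf P_F=f(u_k)\mathsf P$. The support condition passes to the derivatives of $F$ and to $\mathsf B_F$. The product rule gives
$$[\nabla F]_Q\le Cy\chi,\qquad[\mathsf B_F]_Q+\delta[\nabla^3F]_Q\le Cy^2\chi.\tag{D.1}$$

*Step 1. An exact expansion.* Fix $i\sim_kj$. For $\gamma,\gamma'\in[0,1]$, let $U^{\gamma\gamma'}$ be $U$ with $(v_i,v_j)$ replaced by $(\gamma v_i,\gamma'v_j)$. It lies in $Q$ by Lemma 2(i). Define vectors $d_i,e\in\mathbb R^m$ by
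$$(d_i)_l=2\beta\sum_{j':\,j'\sim_li}K_{ij'},\qquad e_l=2\beta K_{ij}1(i\sim_lj).$$
Then $\sum_id_i=2U$, and
$$w=\partial_\gamma U^{\gamma\gamma'}=d_i-(1-\gamma')e,\qquad w'=\partial_{\gamma'}U^{\gamma\gamma'}=d_j-(1-\gamma)e.$$

Because $v_i$ and $v_j$ are centered, $E\{K_{ij}F(U^{\gamma\gamma'})\}=0$ whenever $\gamma\gamma'=0$. Integrating the mixed derivative over $[0,1]^2$ gives $E\{U_kF(U)\}=I_1+I_2$, where
$$I_1=2\beta^2\sum_{i\sim_kj}E\iint K_{ij}^2\sum_{l:\,i\sim_lj}\partial_lF(U^{\gamma\gamma'})\,d\gamma\,d\gamma',$$
$$I_2=\beta\sum_{i\sim_kj}E\iint K_{ij}\,w^{\mathrm T}\nabla^2F(U^{\gamma\gamma'})\,w'\,d\gamma\,d\gamma'.$$

*Step 2. The term $I_1$.* Since $f\ge0$ and $g$ is nonincreasing, the sum over $l$ is at most $F_1(U^{\gamma\gamma'})$, where $F_1(u)=f'(u_k)g(u)$. The oscillation of $F_1$ on $Q$ is at most $C\delta y^2\chi$.

Replace $U^{\gamma\gamma'}$ by $U^{00}$, which is independent of $K_{ij}$. Factor the expectation, and then replace $U^{00}$ by $U$. As $2\beta^2n(c-1)EK_{12}^2=1$, we obtain
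$$I_1\le EF_1(U)+Cy^2H^{-1/2}E\chi.\tag{D.2}$$

*Step 3. An envelope for the Hessian.* Define
$$\Gamma_{ll'}=\sup_Q|(\mathsf B_F)_{ll'}|+2\delta\sum_{l''}\sup_Q|\partial_{ll'l''}F|,\qquad\rho_i=\sum_{l,l'}\Gamma_{ll'}\,b_{\pi_l,i}^2.$$
The matrix $\Gamma$ is symmetric. Its $l$th row vanishes unless $U_l\le2y+\delta$, and $2y+\delta\le H^{1/2}$. Lemma 2(ii) and (D.1) therefore give
$$\sum_i\rho_i\le Cy^2\chi.\tag{D.3}$$

For $u,u'\in Q$, the entries of $\nabla^2F(u)+\mathsf P_F(u')$ are bounded in modulus by those of $\Gamma$. The $l$th coordinates of $w$ and $d_i$ are bounded by $b_{\pi_l,i}$, and that of $w'$ by $b_{\pi_l,j}$. Put $\mathsf P^0=\mathsf P_F(U^{00})$. Since $\mathsf P^0$ is positive semidefinite,
$$2\,|w^{\mathrm T}\nabla^2F(U^{\gamma\gamma'})w'|\le w^{\mathrm T}\mathsf P^0w+w'^{\mathrm T}\mathsf P^0w'+\rho_i+\rho_j.\tag{D.4}$$

*Step 4. The semidefinite part.* Neither $\mathsf P^0$ nor $d_i-e$ involves $v_j$, whereas $e$ is linear in $v_j$. The cross terms between $d_i-e$ and $e$ therefore have mean zero, and
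$$E(w^{\mathrm T}\mathsf P^0w)\le E(d_i^{\mathrm T}\mathsf P^0d_i).$$
The segment from $U-d_i$ to $U$ lies in $Q$. By Step 3,
$$d_i^{\mathrm T}\{\nabla F(U)-\nabla F(U-d_i)\}=\int_0^1d_i^{\mathrm T}\nabla^2F(U-zd_i)\,d_i\,dz\le\rho_i-d_i^{\mathrm T}\mathsf P^0d_i.$$
Now $U-d_i$ does not involve $v_i$, and $d_i$ is linear in $v_i$. So $E\{d_i^{\mathrm T}\nabla F(U-d_i)\}=0$, and
$$E(w^{\mathrm T}\mathsf P^0w)\le E\{\rho_i-d_i^{\mathrm T}\nabla F(U)\}.$$
The same bound holds for $w'$, with $j$ in place of $i$.

Insert these bounds in (D.4), use $|K_{ij}|\le1$, and sum over $i\sim_kj$. Since $\sum_id_i=2U$,
$$|I_2|\le2\beta(c-1)\,E\Big\{\sum_i\rho_i-U^{\mathrm T}\nabla F(U)\Big\}.$$
The support condition and (D.1) give $|U^{\mathrm T}\nabla F(U)|\le Cy^2\chi$. Together with (D.3) and $\beta(c-1)\le CH^{-1/2}$, this yields $|I_2|\le Cy^2H^{-1/2}E\chi$. Adding (D.2) proves the lemma. $\square$
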